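# Geometric Representation Beyond the Simplex: the Support Vector Machine Threshold for Growing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hall, Marron and Neeman showed that two samples of fixed sizes $m$ and $n$ approach a pair of regular simplices as the dimension $d$ diverges. They deduced the separation of means that the support vector machine needs in order to classify correctly. We give a representation of the two convex hulls that persists when the samples grow, even if one of them outnumbers the dimension. Suppose that the components have bounded fourth moments and average variance bounded away from zero, and are independent or $\rho$-mixing at a suitable polynomial rate. Then the same threshold holds whenever $mn=o(d^2)$, outside a window of explicit width. For this class of populations neither the range nor the order of the width can be improved. For spherical Gaussian data we also find the correction to the threshold, in a regime where one sample is much larger than the other and the hulls remain separated.

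## 1 Introduction

In many High Dimension, Low Sample Size (HDLSS) problems only one of the samples is really small. A genetic study of a rare disease may have a few dozen cases, together with a bank of controls larger than the number of genes. Even in balanced studies, the sample sizes often exceed the square root of the dimension.

The standard description of HDLSS classification is due to Hall, Marron and Neeman (2005). Let the samples have sizes $m$ and $n$ and average component variances $\sigma^2$ and $\tau^2$, and let $\mu^2$ be the average squared difference of the component means. For fixed $m$ and $n$, and $d\to\infty$, each sample approaches a regular simplex. Their Theorem 1 deduces that the hard-margin Support Vector Machine (SVM) is asymptotically perfect if
$$\mu^2>|\sigma^2/m-\tau^2/n|, \tag{1}$$
and that it assigns every new datum to one population if the inequality is reversed. The case of equality was left aside.

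Ahn et al. (2007) and Jung and Marron (2009) weakened the conditions for the simplex, with fixed sample size. The closest work on (1) is that of Nakayama, Yata and Aoshima (2017, Corollary 2), who let the samples grow. Their conditions (A-ii′) and (A-iv) together force $m+n=o(d^{1/4})$. Lyu, Zhou and Zhong (2025) study Gaussian mixtures with identity covariance. They obtain exact errors when the sample sizes are proportional to $d$, and locate the threshold at the level of exponents of $d$ under severe imbalance. Cao, Gu and Belkin (2021), for sub-Gaussian data, and Hashimoto, Volgushev and Zwiernik (2025), under moment conditions, bound the error of the classifier without intercept. Their classes are equally likely and share a noise distribution, so the right side of (1) plays no role. Nakayama (2026a, 2026b) treats spiked covariances and outliers.

Here we determine how far (1) extends. Take $m\le n$. Suppose that the components have bounded fourth moments and average variance bounded away from zero, and are independent or $\rho$-mixing with $\sum_s s\rho(s)^{1/2}<\infty$. We show that (1) is the threshold whenever
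$$mn=o(d^2),$$
provided its two sides differ by a quantity of larger order than $(md)^{-1/2}+\{n/(m^2d^2)\}^{1/3}$. Both restrictions are necessary for this class. The range includes $m=n=o(d)$. It also includes fixed $m$ with $n=o(d^2)$, where the larger sample need not form a simplex at all. Our general theorem covers higher moments too, and contains the original theorem under its original hypotheses.

The proof removes protruding data points one at a time by orthogonal projection, and controls the process by deleting one observation. Correction of violated constraints goes back to Agmon (1954), and was applied to random constraints by Kim and Roche (1998); see also Abdalla, Vershynin and Zou (2026) on random linear programs. The deletion step is in the spirit of the leave-one-out bound for the SVM (Vapnik, 1995).

Section 2 gives the idea informally. The representation is stated in Section 3, and its consequences for the SVM in Section 4. Proofs are in Section 5.

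## 2 Notation and a Gaussian Illustration

All data are rescaled by $d^{-1/2}$, which does not affect the classifiers. Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples in $\mathbb R^d$, distributed as $X$ and $Y$, with $m\le n$. The sample sizes and the populations may depend on $d$, and limits are taken as $d\to\infty$. Put
$$\xi=X-EX,\qquad \eta=Y-EY,\qquad \delta=EX-EY,$$
and define $\xi_i$, $\eta_j$ and their averages $\bar\xi$, $\bar\eta$ correspondingly. Write $\sigma^2=E\|\xi\|^2$, $\tau^2=E\|\eta\|^2$, $\mu=\|\delta\|$, and
$$\theta=\frac{\sigma^2}{m}-\frac{\tau^2}{n},\qquad r^2=\mu^2+\frac{\sigma^2}{m}+\frac{\tau^2}{n}.$$
The sample centroids $C_X$ and $C_Y$ differ by $w_0=\delta+\bar\xi-\bar\eta$.

The rest of this section is motivation only. For spherical Gaussian data the three terms of $w_0$ are nearly orthogonal, with lengths near $\mu$, $\sigma/\sqrt m$ and $\tau/\sqrt n$. By Pythagoras's theorem, assigning a new datum to the nearer centroid has threshold (1). The SVM inherits this threshold if the two hulls are flat in these three directions.

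Flatness is much more durable than the simplex. Near the threshold, the gap between the hulls has order $m^{-1/2}$. A single $Y_j$ protruding this far towards the other sample does little harm, since it lies at distance about $\tau$ in other directions. About $m$ such points must be averaged to reduce that distance to order $m^{-1/2}$. With only four moments, the expected number of them can be of order $nm^2/d^2$. This is small compared with $m$ precisely when $mn=o(d^2)$.

## 3 General Geometrical Representation

### 3.1 Conditions on a single population

Fix $q\ge4$ and $K\ge1$, and let $D=D(d)\to\infty$ be an effective dimension. For both $\zeta=\xi$ and $\zeta=\eta$, assume:

1. $E|\langle\zeta,u\rangle|^q\le KD^{-q/2}$ for every unit vector $u$.
2. $K^{-1}\le E\|\zeta\|^2\le K$ and $\operatorname{var}\|\zeta\|^2\le K/D$.
3. If $1\le k\le D/K$ and $\mathcal S$ is a linear subspace of dimension at most $k$, then
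$$\Pr\{\operatorname{dist}(\zeta,\mathcal S)^2<K^{-1}\}\le Kk^{q/2-1}D^{-q/2}.$$

These conditions are preserved when $K$ is increased or $D$ is decreased, so the populations can be checked separately. Let $\rho(s)$ be the supremum, over $k$ and $d$, of the correlations between square integrable functions of $(\zeta^{(i)})_{i\le k}$ and of $(\zeta^{(i)})_{i\ge k+s}$.

**Proposition 1.** *Let $E\|\zeta\|^2$ be bounded away from zero and infinity. Assumptions 1–3 hold, for some $K$, in each of the following cases.*

*(a) The quantity $\epsilon_d=\operatorname{var}\|\zeta\|^2+\|\operatorname{cov}\zeta\|_{\rm op}$ tends to zero. Here $q=4$ and $D=\epsilon_d^{-1/2}$.*

*(b) The components of $d^{1/2}\zeta$ have uniformly bounded fourth moments, and $\sum_s s\rho(s)^{1/2}<\infty$. Here $q=4$ and $D=d$.*

*(c) $\zeta=\Gamma Z$, where $Z$ has independent centred components with uniformly bounded $q$th moments, $\operatorname{tr}\Gamma\Gamma^{\rm T}$ is bounded, and $\|\Gamma\|_{\rm op}^2\le1/D$.*

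Independent components correspond to (c) with $\Gamma=d^{-1/2}I$ and $D=d$. Hall et al. use a mixing condition on pairs of components, weaker than that in (b). When fourth moments are bounded, and correlations of the components and of their squares vanish at large lags, (a) applies. Thus (a) covers their setting.

### 3.2 Representation of the two hulls

Assumptions 1 and 2 alone give the right-angled configuration of Section 2, for all sample sizes:
$$\text{the Gram matrix of }\delta,\bar\xi,\bar\eta\text{ is }\operatorname{diag}(\mu^2,\sigma^2/m,\tau^2/n)+O_p\{r(mD)^{-1/2}\}. \tag{2}$$
Flatness is governed by
$$\kappa=\big(n\,m^{q/2-1}D^{-q/2}\big)^{1/(q-1)}.$$
When $q=4$ and $D=d$, this equals $(mn/d^2)^{1/3}$.

Let $P_X$ and $P_Y$ be a closest pair of points in the convex hulls of the two samples, and put $w=P_X-P_Y$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\kappa\to0$. For each $v\in\{\delta,\bar\xi,\bar\eta\}$ there is a random vector $v^*$, with $\|v^*-v\|^2=O_p(\kappa r^2)$, such that the numbers $\langle v^*,X_i\rangle$ all coincide and the numbers $\langle v^*,Y_j\rangle$ lie in an interval of length $O_p(\kappa r^2)$. Moreover,*
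$$\|w-(C_X-C_Y)\|^2=O_p(\kappa r^2),\qquad \|w\|=r\{1+o_p(1)\}.$$
*In particular, the hulls are disjoint with probability tending to 1.*

For the limiting simplices of Hall et al., the three vectors are exactly orthogonal to both hulls. Theorem 1 says that this feature outlasts the simplices.

## 4 Analysis of the Support Vector Machine

### 4.1 The threshold

The SVM and the centroid rule assign $z$ to the $X$ population when, respectively,
$$T_S(z)=\|z-P_Y\|^2-\|z-P_X\|^2,\qquad T_C(z)=\|z-C_Y\|^2-\|z-C_X\|^2$$
is positive. Let $X'$ and $Y'$ be new data, independent of the samples. The error probabilities of the SVM are $e_X=\Pr\{T_S(X')\le0\}$ and $e_Y=\Pr\{T_S(Y')\ge0\}$, so that overlapping hulls count as an error. Put
$$\omega=(mD)^{-1/2}+\kappa/m.$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\kappa\to0$. For $z=X'$ (upper sign) and $z=Y'$ (lower sign),*
$$T_S(z)=T_C(z)+O_p(\kappa r^2)=\pm\mu^2-\theta+O_p(\kappa r^2+rD^{-1/2}). \tag{3}$$

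*(a) If $(\mu^2-|\theta|)/\omega\to\infty$, then $e_X\to0$ and $e_Y\to0$.*

*(b) If $(|\theta|-\mu^2)/\omega\to\infty$, then with probability tending to 1 a new datum from either population is assigned to $Y$ when $\theta>0$, and to $X$ when $\theta<0$.*

For fixed $m$ and $n$ we have $\omega\to0$. Theorem 2 and Proposition 1(a) then give Theorem 1 of Hall et al., for positive $\sigma$ and $\tau$. Under the same hypotheses, Theorem 2 applies to all sample sizes with $mn\epsilon_d\to0$. In case (b) of the proposition it applies whenever $mn=o(d^2)$. For independent components with $q$ moments, the range is $nm^{q/2-1}=o(d^{q/2})$.

### 4.2 Sharpness

Call a sequence of pairs of populations *admissible* if $d^{1/2}\xi$ and $d^{1/2}\eta$ have independent components with uniformly bounded $q$th moments, and $\sigma,\tau$ are bounded away from zero. Such a sequence satisfies Assumptions 1–3 with $D=d$.

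**Theorem 3.** *Fix $q\ge4$ and $B>0$, take $D=d$, and let $m\le n$ be any sequences of sample sizes.*

*(a) If $\kappa\to0$, there are admissible populations with $\mu^2-|\theta|\ge B\omega$ for which $e_X+e_Y\not\to0$.*

*(b) If $\kappa\not\to0$, there are admissible populations with $\mu^2\ge B(\sigma^2/m+\tau^2/n)$ for which $e_X+e_Y\not\to0$.*

Thus the window in Theorem 2(a) has the correct order. Outside the range $\kappa\to0$, no constant multiple of the threshold (1) is sufficient.

### 4.3 Marginal cases and larger Gaussian samples

When $D=d$ we can write
$$\kappa=(m/d)^{1/2}\{n/(md)^{1/2}\}^{1/(q-1)}. \tag{4}$$
So if $n^2=o(md)$, the difference between the two rules in (3) is negligible even inside the window. Let $s_X^2$ and $s_Y^2$ be the variances of $T_C(X')$ and $T_C(Y')$, and let $\Phi$ be the standard normal distribution function.

**Corollary.** *Let the populations be admissible for some $q>4$, with the component variances of $d^{1/2}\xi$ and $d^{1/2}\eta$ bounded away from zero. Suppose that $n^2=o(md)$, $\mu^2=O(1/m)$ and $\max_k|\delta^{(k)}|^2=o(1/m)$. Then*
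$$e_X-\Phi\{-(\mu^2-\theta)/s_X\}\to0,\qquad e_Y-\Phi\{-(\mu^2+\theta)/s_Y\}\to0.$$
*In particular, $e_X\to\frac12$ in the marginal case $\mu^2=\theta$.*

Normal approximations of this kind for a bias-corrected centroid rule were given by Aoshima and Yata (2014).

When $n^2/(md)\to\infty$, a Gaussian $Y$ hull acts in the relevant directions like a ball. Ball-like behaviour of Gaussian polytopes is classical (Gluskin, 1989). The next result identifies the radius seen by the SVM.

**Theorem 4.** *Let $\xi\sim N(0,\sigma^2I/d)$ and $\eta\sim N(0,\tau^2I/d)$, with $\sigma,\tau>0$ fixed. Put*
$$\lambda=\log\{n/(md)^{1/2}\},\qquad R=\tau(2\lambda/d)^{1/2}.$$
*Suppose that $\lambda\to\infty$, $\mu^2=O(1/m)$ and $\limsup R/r<1$. Then, with signs as in (3),*
$$T_S(z)=(1-R/r)(\pm\mu^2-\theta-rR)+o_p(rR).$$
*Hence $e_Y\to0$, while $e_X\to0$ if $\liminf(\mu^2-\theta)/(rR)>1$, and $e_X\to1$ if $\limsup(\mu^2-\theta)/(rR)<1$.*

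The threshold is now $\mu^2=\theta+rR$, and on the old boundary $\mu^2=\theta$ the error $e_X$ tends to 1. The correction is of the same order as $\theta$ when $m\lambda\asymp d$. For fixed $m$ this includes exponentially large $n$.

## 5 Technical Details

Below, $C$ and $c$ denote positive constants that do not depend on $d$. We write $\Pi_{\mathcal S}$ for orthogonal projection onto $\mathcal S$, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm.

### 5.1 Moment calculations

*Proof of (2).* Assumption 1 gives
$$E\langle\zeta,v\rangle^2\le C\|v\|^2/D, \tag{5}$$
and this may be applied conditionally when $v$ is independent of $\zeta$. Therefore
$$\operatorname{var}\|\bar\xi\|^2=m^{-3}\{\operatorname{var}\|\xi\|^2+2(m-1)E\langle\xi_1,\xi_2\rangle^2\}\le C/(m^2D),$$
and similarly for $\bar\eta$. By (5), each of the three cross products has second moment at most $Cr^2/(mD)$. Since $r^2\ge1/(Km)$, (2) follows. ∎

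*Proof of Proposition 1(a).* For a unit vector $u$, the number $x=E\langle\zeta,u\rangle^4$ satisfies
$$x\le E\{\langle\zeta,u\rangle^2\|\zeta\|^2\}\le C\epsilon_d+(x\epsilon_d)^{1/2},$$
so $x\le C\epsilon_d$. If $\dim\mathcal S\le k$, then $E\|\Pi_{\mathcal S}\zeta\|^2\le k\epsilon_d$. The inequalities of Chebyshev and Markov give
$$\Pr\{\|\zeta\|^2-\|\Pi_{\mathcal S}\zeta\|^2<\tfrac12E\|\zeta\|^2\}\le Ck\epsilon_d.$$
As $\epsilon_d=D^{-2}$, the assumptions follow. ∎

*Proof of Proposition 1(b).* Put $U=d^{1/2}\zeta$, $\Sigma=\operatorname{cov}U$ and $\rho(0)=1$. We first prove
$$\operatorname{var}(U^{\rm T}AU)\le C\|A\|_F^2\quad\text{for symmetric }A. \tag{6}$$
Inequalities of this type are studied by Yaskov (2015).

Across a gap of length $s$, centred conditional expectation has norm at most $\rho(s)$ on $L^2$ and at most 2 on $L^\infty$. By Riesz–Thorin interpolation, as in Bradley and Bryc (1985),
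$$|\operatorname{cov}(f,g)|\le2\rho(s)^{1/2}\|f\|_4\|g\|_{4/3}$$
for functions $f,g$ on opposite sides of the gap. Split four ordered indices at their largest gap $s$. The joint cumulant $c_{ijkl}$ of the corresponding components is a signed sum of terms that each contain a covariance across this gap. So $|c_{ijkl}|\le C\rho(s)^{1/2}$.

Since $s\ge\frac13\max(|k-i|,|l-i|)$ and $\rho$ is nonincreasing, the rate condition gives $\sup_{i,j}\sum_{k,l}|c_{ijkl}|\le C$. Also $\|\Sigma\|_{\rm op}\le C$. Now (6) follows from Schur's test and the identity
$$\operatorname{var}(U^{\rm T}AU)=2\operatorname{tr}(A\Sigma A\Sigma)+\sum A_{ij}A_{kl}c_{ijkl}.$$

Taking $A=uu^{\rm T}$ and $A=I$ gives Assumptions 1 and 2. Put $s_0=E\|\zeta\|^2$. Taking $A=\Pi_{\mathcal S}$ shows that $\|\Pi_{\mathcal S}\zeta\|^2$ has mean at most $Ck/d$ and variance at most $Ck/d^2$. For large $K$ and $k\le d/K$, it therefore exceeds $s_0/8$ with probability at most $Ck/d^2$.

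Finally let $W_i=\min\{(U^{(i)})^2,b\}$, with the constant $b$ so large that $d^{-1}\sum EW_i\ge s_0/2$. Apply the fourth moment bound just proved to the centred $W_i$. This gives $E\{\sum(W_i-EW_i)\}^4\le Cd^2$, so $\Pr(\|\zeta\|^2<s_0/4)\le C/d^2$. Assumption 3 follows. ∎

*Proof of Proposition 1(c).* Burkholder's inequality implies $\|\sum f_i\|_q^2\le C\sum\|f_i\|_q^2$ for martingale differences. This gives Assumption 1.

Write $\operatorname{dist}(\zeta,\mathcal S)^2=Z^{\rm T}AZ$, with $A=\Gamma^{\rm T}(I-\Pi_{\mathcal S})\Gamma$. Then $\|A\|_F^2\le C/D$. Two applications of the martingale inequality bound the $L^q$ norm of the off-diagonal part by $CD^{-1/2}$. The diagonal part is a sum of independent nonnegative variables $W_i$, with $\sum EW_i^2\le C/D$. The case $\mathcal S=\{0\}$ gives Assumption 2.

By (5), $\sum EW_i\ge E\|\zeta\|^2-Ck/D\ge c$ when $k\le D/K$ and $K$ is large. The standard bound
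$$\Pr\Big\{\sum(W_i-EW_i)\le-x\Big\}\le\exp\Big\{-x^2\Big/\Big(2\sum EW_i^2\Big)\Big\}$$
then shows that the probability in Assumption 3 is at most $e^{-cD}+CD^{-q/2}$. ∎

### 5.2 Three lemmas on projections

Assumptions 1–3 are in force. Call $u_0,\dots,u_L$ a *chain* if they are the orthogonal projections of one vector, of length at most 1, onto a decreasing sequence of subspaces. For a nonrandom chain put $M=\max_l|\langle u_l,\eta\rangle|$. The first lemma is a maximal inequality of a familiar kind (Móricz, 1976).

**Lemma 1.** *Uniformly over chains, $EM^q\le CD^{-q/2}$.*

*Proof.* For $l<l'$ we have $\|u_l-u_{l'}\|^2=\|u_l\|^2-\|u_{l'}\|^2$. For $i\ge0$, group the vectors by the value of $\lfloor2^i\|u_l\|^2\rfloor$, and let $u_{l,i}$ be the first member of the group containing $u_l$. These partitions are nested, and $u_{l,i}=u_l$ for large $i$. As $l$ varies, $u_{l,i}-u_{l,i-1}$ takes at most $2^i+1$ values, each of squared length at most $2^{1-i}$. Assumption 1 and Minkowski's inequality give
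$$\|M\|_q\le CD^{-1/2}\sum_{i\ge0}(2^i+1)^{1/q}2^{(1-i)/2}.$$
The series converges because $q>2$. ∎

Define
$$H(t)=\sup_{\rm chains}E\{M^2I(M>t)\},\qquad \pi(k,c)=\sup_{\dim\mathcal S\le k}\Pr\{\operatorname{dist}(\eta,\mathcal S)^2<c\}.$$

**Lemma 2.** *Let $F$ be a subspace of dimension at most $m$, and let $u\perp F$ with $\|u\|\le1$, where $(F,u)$ is independent of the $Y$ sample. Suppose that sequences $t>0$ and $k\ge2m$, and a constant $c>0$, satisfy $nH(t)=o(kt^2)$ and $n\pi(k,c)\to0$. Then there is $u^*\perp F$ with*
$$\max_j|\langle u^*,\eta_j\rangle|\le t,\qquad \|u^*-u\|^2=O_p\{nH(t)\}.$$

*Proof.* Condition on $(F,u)$. Start from $\mathcal S_0=F$, and let $u_l$ be the projection of $u$ onto $\mathcal S_l^\perp$. If $|\langle u_l,\eta_j\rangle|\le t$ for all $j$, stop. Otherwise select the least index $j_l$ for which this fails, and let $\mathcal S_{l+1}$ be spanned by $\mathcal S_l$ and $\eta_{j_l}$.

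No index is selected twice, so the procedure stops after $L\le n$ steps. Put $u^*=u_L$. The increments are orthogonal, and hence
$$\|u^*-u\|^2=\sum_{l<L}\frac{\langle u_l,\eta_{j_l}\rangle^2}{\operatorname{dist}(\eta_{j_l},\mathcal S_l)^2}. \tag{7}$$

For each $j$, run the same procedure with $\eta_j$ deleted. This produces vectors $u_l^j$ and subspaces $\mathcal S_l^j$ that are independent of $\eta_j$. Put $M_j=\max_l|\langle u_l^j,\eta_j\rangle|$, and let $\mathcal S^j$ be the largest of the $\mathcal S_l^j$ having dimension at most $k$.

If the full procedure selects $j$ at step $l$, then the two runs made identical choices before that step. Thus $u_l=u_l^j$ and $\mathcal S_l=\mathcal S_l^j$, and $M_j\ge|\langle u_l,\eta_j\rangle|>t$. It follows that
$$EL\le\sum_j\Pr(M_j>t)\le nH(t)/t^2=o(k).$$
So $m+L\le k$ with probability tending to 1, and then $\mathcal S_l\subseteq\mathcal S^{j_l}$ for every $l<L$.

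By independence, $\operatorname{dist}(\eta_j,\mathcal S^j)^2\ge c$ for all $j$, except on an event of probability at most $n\pi(k,c)$. When both events occur, (7) is at most $c^{-1}\sum_jM_j^2I(M_j>t)$. This has expectation at most $nH(t)/c$. ∎

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_N$ be independent copies of $\xi$ or of $\eta$, with average $\bar\zeta$, where $N=o(D)$.*

*(a) For nonrandom $v$, there is $h$ orthogonal to all the $\zeta_i$ with $\|h-v\|^2=O_p(\|v\|^2N/D)$.*

*(b) If $F$ is a subspace of dimension at most $N$, independent of the $\zeta_i$, there is $h\perp F$ with all the $\langle h,\zeta_i\rangle$ equal and $\|h-\bar\zeta\|^2=O_p(1/D)$.*

*Proof.* In (a) take $b=0$ and $F=\{0\}$. In (b) take $b=1$ and $v=0$. Put $s_0=E\|\zeta_1\|^2$. Decompose $\zeta_l=\zeta_l^{\parallel}+\zeta_l^\perp$ relative to $\mathcal S_{l-1}=F+\operatorname{span}(\zeta_1,\dots,\zeta_{l-1})$. Starting from $h_0=v$, define
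$$p_l=\max(\|\zeta_l^\perp\|^2,K^{-1}),\qquad a_l=\langle h_{l-1},\zeta_l\rangle,\qquad h_l=h_{l-1}+\frac{bs_0-a_l}{p_l}\,\zeta_l^\perp .$$
By Assumption 3, $p_l=\|\zeta_l^\perp\|^2$ for all $l$, except with probability $O\{(N/D)^{q/2}\}$. In that case $\langle h_N,\zeta_i\rangle=bs_0$ for all $i$. Also $h_N\perp F$.

The vector $g_l=h_l-v-b\sum_{i\le l}\zeta_i$ lies in $\mathcal S_l$, and
$$g_l-g_{l-1}=p_l^{-1}\{b(s_0-p_l)-a_l\}\zeta_l^\perp-b\zeta_l^\parallel.$$
The cross term $\langle g_{l-1},\zeta_l^\parallel\rangle=\langle g_{l-1},\zeta_l\rangle$ has mean zero. Hence
$$E\|g_l\|^2\le E\|g_{l-1}\|^2+2K\{bE(s_0-p_l)^2+Ea_l^2\}+bE\|\zeta_l^\parallel\|^2.$$

Assumption 1 and Minkowski's inequality give $E\|\zeta_l^\parallel\|^4\le C(N/D)^2$. Since $s_0\ge K^{-1}$, we have $|s_0-p_l|\le|s_0-\|\zeta_l\|^2|+\|\zeta_l^\parallel\|^2$, so $E(s_0-p_l)^2\le CN/D$. By (5),
$$Ea_l^2\le C(\|v\|^2+bN+E\|g_{l-1}\|^2)/D.$$
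Thus $E\|g_l\|^2\le(1+C/D)E\|g_{l-1}\|^2+C(\|v\|^2+bN)/D$, and iteration gives
$$E\|g_N\|^2\le CN(\|v\|^2+bN)/D.$$
Take $h=h_N$ in (a) and $h=h_N/N$ in (b), with $h=0$ on the exceptional event. ∎

### 5.3 Derivation of the representation

We prove Theorem 1. Since $n\ge m$, we have $\kappa^{q-1}\ge(m/D)^{q/2}$. So for large $d$,
$$m/D\le\kappa^{3/2},\qquad 1/D\le C\kappa r^2. \tag{8}$$
Take $t=\kappa m^{-1/2}$, $k=\lfloor m\kappa^{-5/4}\rfloor$ and $c=K^{-1}$. Then $2m\le k\le\kappa^{1/4}D$ for large $d$. By Lemma 1 and Assumption 3,
$$nH(t)\le CnD^{-q/2}t^{2-q}=C\kappa,\qquad kt^2\sim\kappa^{3/4},\qquad n\pi(k,c)\le K\kappa^{3q/8+1/4}.$$
Thus Lemma 2 applies, with $\|u^*-u\|^2=O_p(\kappa)$.

Let $F$ be the span of the differences $\xi_i-\xi_1$. For $v=\delta$ or $\bar\xi$, Lemma 3 applied to the $X$ sample provides $h\perp F$ with $\|h-v\|^2=O_p(r^2m/D)$. This $h$ depends only on the $X$ sample, and $\|h\|=O_p(r)$. Apply Lemma 2 to $u=h/\|h\|$, with $u=0$ if $h=0$, and put $v^*=\|h\|u^*$. Then $v^*\perp F$ and
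$$\|v^*-v\|^2=O_p(\kappa r^2),\qquad \max_j|\langle v^*,\eta_j\rangle|\le\|h\|t=O_p(\kappa r^2).$$

Now let $v=\bar\eta$. If $n>m/\kappa$, then $\|\bar\eta\|^2=O_p(\kappa/m)$, and $v^*=0$ suffices. Otherwise $n=o(D)$ by (8), and Lemma 3(b), applied to the $Y$ sample and $F$, provides $v^*$. This proves the first assertion.

Put $\phi=w-w_0=(P_X-C_X)-(P_Y-C_Y)$. Writing $\langle v,\phi\rangle=\langle v-v^*,\phi\rangle+\langle v^*,\phi\rangle$, we obtain
$$|\langle v,\phi\rangle|\le a\|\phi\|+b,\qquad v\in\{\delta,\bar\xi,\bar\eta\},$$
for nonnegative $a,b$ with $a^2+b=O_p(\kappa r^2)$. Because $\|w\|\le\|w_0\|$,
$$\|\phi\|^2\le-2\langle w_0,\phi\rangle\le6(a\|\phi\|+b).$$
Therefore
$$\|\phi\|^2+|\langle\delta,\phi\rangle|+|\langle\bar\xi,\phi\rangle|+|\langle\bar\eta,\phi\rangle|=O_p(\kappa r^2). \tag{9}$$
Finally, $\|w_0\|=r\{1+o_p(1)\}$ by (2). ∎

### 5.4 Derivation for the SVM

*Proof of Theorem 2.* Since $P_X,P_Y$ is a closest pair,
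$$\alpha=\langle w,C_X-P_X\rangle\ge0,\qquad \beta=\langle w,P_Y-C_Y\rangle\ge0.$$
Their sum is $-\langle w_0,\phi\rangle-\|\phi\|^2$, so by (9) each is $O_p(\kappa r^2)$. Direct expansion gives
$$T_S(z)-T_C(z)=\langle\phi,2z-C_X-C_Y\rangle+\alpha-\beta.$$
For a new datum, $2z-C_X-C_Y=\pm\delta-\bar\xi-\bar\eta+2\zeta'$, where $\zeta'$ is that datum minus its mean. By (5), (8) and (9),
$$\langle\phi,\zeta'\rangle=O_p(\kappa^{1/2}rD^{-1/2})=O_p(\kappa r^2).$$
With (9), this proves the first equality in (3). The second follows from (2), (5) and
$$T_C(z)=\langle\delta+\bar\xi-\bar\eta,\ \pm\delta-\bar\xi-\bar\eta+2\zeta'\rangle. \tag{10}$$

Let $g=|\mu^2-|\theta||$, and suppose $g/\omega\to\infty$. We have $r^2\le g+C/m$ and $1/D\le\omega$. Hence
$$\kappa r^2+rD^{-1/2}\le\kappa g+(g\omega)^{1/2}+C\omega=o(g).$$
Parts (a) and (b) now follow from (3). ∎

*Proof of the Corollary.* Here $m=o(d)$, and (4) gives $\kappa\to0$ and $\kappa r^2=o\{(md)^{-1/2}\}$. Conditioning on the samples in (10) shows that $s_X^2$ and $s_Y^2$ are at least $cE\|w_0\|^2/d\ge c/(md)$. It therefore suffices to prove that $T_C(z)$, whose mean is $\pm\mu^2-\theta$, is asymptotically normal.

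By (10), it is a sum of $d$ independent terms. After centring, the $k$th has $L^{q/2}$ norm at most
$$c_k=C\big(|\delta^{(k)}|d^{-1/2}+m^{-1/2}d^{-1}\big).$$
We have $\sum c_k^2=O\{1/(md)\}$ and $\max c_k^2=o\{1/(md)\}$. Since $q/2>2$, Lyapunov's condition holds. ∎

### 5.5 Derivation of the counterexamples

We prove Theorem 3. It suffices to construct the populations along a subsequence.

Suppose first that $m\ge cd$, which can occur only in part (b). Take spherical Gaussian populations with $\sigma=\tau=1$ and $\mu^2=2B/m$. Their squared Mahalanobis distance $d\mu^2$ is bounded, so $e_X+e_Y$ is bounded away from zero for every classifier.

From now on let $m=o(d)$, and put $d'=\lfloor(d-1)/2\rfloor$. Choose two disjoint blocks of $d'$ coordinates, neither containing the first coordinate. Let $\xi$ be $N(0,I/d')$ on one block and $\eta$ be $N(0,I/d')$ on the other. Give $\eta$ an independent first component $\eta^{(1)}$, specified below, and set all remaining components to zero. Let $\delta=(\mu,0,\dots,0)^{\rm T}$.

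The closest-pair problem now splits. Let $x$ be the shortest vector in the hull of the $\xi_i$, and let $y$ be the point of the hull of the $\eta_j$ nearest to $\delta$. Then, with $\xi'=X'-EX$,
$$T_S(X')=\|\delta-y\|^2-\|x\|^2+2\langle x,\xi'\rangle. \tag{11}$$
All eigenvalues of the Gram matrix of the $\xi_i$ are $1+O_p\{(m/d)^{1/2}\}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\|x\|^2=m^{-1}+O_p\{(md)^{-1/2}\}$.

*Part (a), with $n^2=O(md)$.* Here $\omega\asymp(md)^{-1/2}$ by (4). Take $\eta^{(1)}=0$ and $\mu^2=\theta+B\omega$. Then
$$\|\delta-y\|^2\le\mu^2+\|\bar\eta\|^2=m^{-1}+O_p\{(md)^{-1/2}\}.$$
Given the samples, the last term of (11) is centred normal with standard deviation of order $(md)^{-1/2}$. So $e_X$ is bounded away from zero.

*The remaining cases.* In part (a), with $n^2/(md)\to\infty$, put $\gamma=B\kappa$. In part (b), with $\kappa\ge c$, let $\gamma\ge1$ be a constant with $(1+\gamma)^2\ge3B$. Put
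$$\gamma'=\min(\gamma,1),\qquad \mu=\frac{1+\gamma}{\sqrt m},\qquad t=\frac{\gamma+\gamma'}{\sqrt m},\qquad k=\lceil4m/\gamma'\rceil.$$
In both cases (4) shows that $k=o(n)$ and $(m/d)^{1/2}=o(\gamma')$.

Let $\eta^{(1)}$ take the values $\pm t$ with probability $2k/n$ each, and be zero otherwise. Then
$$d^{q/2}E|\eta^{(1)}|^q\le C\gamma^q/(\gamma'\kappa^{q-1}),$$
which is bounded. So the populations are admissible, and $\tau^2=1+O(1/d)$. For large $d$, in part (a) we have $\mu^2-|\theta|\ge2B\kappa/m\ge B\omega$. In part (b) we have $\mu^2\ge3B/m\ge B(\sigma^2/m+\tau^2/n)$.

By Chebyshev's inequality, with probability at least $1-2/k\ge\frac12$ there are $k$ points with $\eta_j^{(1)}=t$. The Gaussian part of their average has squared length $\{1+o_p(1)\}/k$. So with probability at least $\frac12-o(1)$,
$$\|\delta-y\|^2\le\frac{(1-\gamma')^2}{m}+\frac2k\le\frac{1-\gamma'/2}{m}.$$
On this event (11) is at most $-\gamma'/(2m)+O_p\{(md)^{-1/2}\}$. Hence $\liminf e_X\ge\frac12$. ∎

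### 5.6 Derivation for large Gaussian samples

We prove Theorem 4. Assumptions 1–3 hold with $q=4$ and $D=d$. The hypotheses give $r^2\asymp1/m$ and $m\lambda=O(d)$, so $m=o(d)$ and $\log n=O(d)$. They also give
$$n^{-1}+(md)^{-1/2}=o(rR),\qquad (m/d)^{1/2}=o(R/r).$$
Put $v_0=\delta+\bar\xi$, $u=v_0/\|v_0\|$ and $\mathcal G=\operatorname{span}(\delta,\bar\xi)$. By (2), $\|v_0\|=r+o_p(R)$. Write $w=v_0+\psi$. Then $\psi$ is a vector of $F=\operatorname{span}(\xi_i-\xi_1)$ minus a convex combination of the $\eta_j$.

*Step 1: the hull is no wider than the ball.* Fix $\varepsilon\in(0,1)$, and take $t=(1+\varepsilon)R$ and $k=\lfloor d/2\rfloor$. For any chain, $M$ is a 1-Lipschitz function of $\eta$, and $EM\le Cd^{-1/2}$ by Lemma 1. Gaussian concentration gives
$$\Pr(M>Cd^{-1/2}+x)\le\exp\{-dx^2/(2\tau^2)\}.$$
Integrating, we have for large $d$
$$nH(t)\le CnR^2e^{-(1+\varepsilon)\lambda}\le C(m/d)^{1/2}\lambda e^{-\varepsilon\lambda}=o\{(m/d)^{1/2}\}.$$
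Also $kt^2\to\infty$. For small $c$, the chi-squared lower tail gives $\pi(k,c)\le(2ec/\tau^2)^{d/4}$, so $n\pi(k,c)\to0$ for a sufficiently small constant $c$. Thus Lemma 2 applies.

The vectors $\delta$ and $\bar\xi$ are asymptotically orthogonal. So Lemma 3 gives $\|\Pi_Fa\|^2=O_p(m/d)$, uniformly over unit vectors $a\in\mathcal G$. Apply Lemma 2 to $a-\Pi_Fa$, for each $a$ in an $\varepsilon$-net of these unit vectors. The net has bounded size and depends only on the $X$ sample. We obtain
$$(1-\varepsilon)\|\Pi_{\mathcal G}\psi\|\le(1+\varepsilon)R+o_p\{(R/r)^{1/2}\}\|\psi\|.$$
Letting $\varepsilon\to0$ sufficiently slowly,
$$\|\Pi_{\mathcal G}\psi\|\le R+o_p(R)+o_p\{(R/r)^{1/2}\}\|\psi\|. \tag{12}$$

*Step 2: the hull reaches the ball.* Given the $X$ sample, the number of $j$ with $(1-\varepsilon)R\le\langle u,\eta_j\rangle\le R$ is binomial. For large $d$ its mean is at least $ne^{-(1-\varepsilon)\lambda}=(md)^{1/2}e^{\varepsilon\lambda}$. So it exceeds $(md)^{1/2}$ with probability tending to 1.

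Let $y$ be the average of these $\eta_j$. Their components orthogonal to $u$ are independent of the selection. Letting $\varepsilon\to0$ slowly again,
$$\langle u,y\rangle=R+o_p(R),\qquad \|y-\langle u,y\rangle u\|^2=o_p(rR). \tag{13}$$
Consequently
$$\|w\|^2\le\|v_0-y\|^2=(r-R)^2+o_p(rR). \tag{14}$$

*Step 3: location of $w$.* By (14), $\|\psi\|^2\le2\|v_0\|\,\|\Pi_{\mathcal G}\psi\|+o_p(rR)$. With (12), this gives first $\|\psi\|^2=O_p(rR)$ and then $\|\Pi_{\mathcal G}\psi\|\le R+o_p(R)$. Hence $\langle u,w\rangle\ge r-R+o_p(R)$. Since $r-R\ge cr$, comparison with (14) yields
$$\langle u,w\rangle=r-R+o_p(R),\qquad \|w-\langle u,w\rangle u\|^2=o_p(rR).$$
Thus $\langle u,\psi\rangle=-R+o_p(R)$, and the bound on $\|\Pi_{\mathcal G}\psi\|$ forces $\|\Pi_{\mathcal G}w-(r-R)u\|=o_p(R)$.

Put $f=1-R/r$. Using (2) and (13), we have, up to errors $o_p(rR)$,
$$\|w\|^2=f^2r^2,\qquad \langle w,\delta\rangle=f\mu^2,\qquad \langle w,\bar\xi\rangle=f\sigma^2/m,\qquad \langle w,y\rangle=frR.$$

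*Step 4: the intercept.* Let $A=\langle w,P_X-EX\rangle$. Optimality of the closest pair gives $A\le\langle w,\bar\xi\rangle$, and also
$$A=\|w\|^2-\langle w,\delta\rangle+\langle w,P_Y-EY\rangle\ge\|w\|^2-\langle w,\delta\rangle+\langle w,y\rangle.$$
Both bounds equal $f\sigma^2/m+o_p(rR)$. Therefore
$$T_S(EX)=\|w\|^2-2A=f(\mu^2-\theta-rR)+o_p(rR).$$
The function $T_S$ is affine with gradient $2w$, so $T_S(EY)=T_S(EX)-2\langle w,\delta\rangle$. The noise in a new datum contributes $O_p(rd^{-1/2})=o_p(rR)$. This proves the expansion. The assertions on $e_X$ and $e_Y$ follow, because $f\ge c$ and $\theta>0$ for large $d$. ∎

## 6 Summary and Conclusions

The SVM threshold (1) depends only on the flatness of the two hulls in three directions, and this holds long after the simplex has disappeared. For the independent and mixing populations considered here, four moments give the range $mn=o(d^2)$. That range and the order of the exceptional window are both best possible over this class. For spherical Gaussian data, under the conditions of Section 4.3, the limiting error on the boundary $\mu^2=\theta$ changes from $\frac12$ to 1 as $n$ passes $(md)^{1/2}$. Beyond that point the larger sample behaves like a ball of radius $R$.

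We have not determined the limiting error inside the window when $n^2\asymp md$, nor whether Theorem 4 extends to other light-tailed populations. Distance weighted discrimination and the nearest neighbour rule, which Hall et al. also considered, are not treated here.
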